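\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EQ}{\mathbb{E}_{\mathcal{Q}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}

\title{An Instance-by-Instance Characterization of Sparse Tree Search\\ in POMDPs with Continuous Observation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree search with likelihood-weighted particles is a standard way to plan in partially observable Markov decision processes (POMDPs) with continuous observations.
Its guarantees rest on sufficient conditions, usually a bounded R\'enyi divergence, and do not say which problems are actually hard.
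This work answers that question for each individual finite-horizon problem.
We prove that planning with $C$ particles computes, up to explicit errors, the value of a problem in which the hidden state is announced whenever a likelihood ratio exceeds roughly $C$.
The threshold at which these announcements become worthless determines the number of particles needed.
A nested form of the threshold determines, up to a polynomial at fixed horizon, the number of simulator calls needed by \emph{any} sound planner, even one designed for the problem at hand.
We also show that one simple algorithm, partially observable branching sparse sampling (POBSS), competes with all such planners on every problem.
If any of them estimates the $Q$-values of a horizon-$D$ problem with $n$ calls, POBSS does so to three times the tolerance with $O(n^{2D})$ calls.
No algorithm can improve this by more than a logarithmic factor.
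\end{abstract}

\section{Introduction}

A partially observable Markov decision process (POMDP) models an agent that must act on indirect measurements of the state.
Large POMDPs are commonly solved online by searching a tree built from a simulator \cite{silver,ye}.
When observations are continuous, successful solvers represent beliefs by particles weighted with the observation likelihood \cite{sunberg,garg}.

Lim, Tomlin and Sunberg \cite{lim20} analyzed this technique through partially observable weighted sparse sampling (POWSS).
Their guarantee asks for a number of particles quadratic in a uniform bound $d_\infty^{\max}$ on the R\'enyi divergence between posterior and prior state trajectories.
They closed by asking which problems are difficult for sparse tree search, and suggested this divergence as an indicator.
However, it is infinite for linear-Gaussian models, and it can be arbitrarily large for fully observed problems, which sparse sampling solves at a cost independent of their size \cite{kearns}.
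Moreover, no upper bound or worst-case lower bound can show that a \emph{given} problem is hard.

This paper gives an indicator that is both necessary and sufficient on every problem.
The starting point is a detail of POWSS: each observation is emitted by one of the particles that it then reweights.
If the observation is informative enough, it identifies that particle, and the planner behaves as though it had learned the entire state.
We turn this effect into a \emph{revelation problem}, defined by likelihood ratios alone, in which part of the state trajectory is announced whenever the evidence for it exceeds a threshold $\kappa$.
Let $\kappa_\epsilon$ be the smallest threshold at which the announcements are worth at most $\epsilon$.

First, we prove that the value computed with $C$ particles lies between the revelation values at thresholds somewhat above and below $C$ (Theorem~\ref{thm:law}).
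The required width is therefore $\kappa_\epsilon$, up to a factor polynomial in $D$, $\log|A|$ and $1/\epsilon$ and a constant change in $\epsilon$.
This also describes the passage from the QMDP value to the optimal value seen in the experiment of \cite{lim20}.

Second, we show that the threshold governs all sound planners (Theorem~\ref{thm:inst}).
If the state is random at $m\le D$ depths, the least number $n_\epsilon$ of simulator calls with which a sound planner can estimate the $Q$-values of the problem satisfies
\[
\Omega\big(\kappa_{3\epsilon}^{1/2}\big)\le n_\epsilon\le O\big(\kappa_{\epsilon/2}^{m/2}\big).
\]
The exponents agree when only the initial state is random, as in the tiger problem.
POBSS, which lets every particle branch, needs only $O(n_\epsilon^{2D})$ calls on every problem.
Third, we prove that the exponent $2D$ is optimal (Theorem~\ref{thm:tight}).
To our knowledge, these are the first results that characterize the simulation cost of each individual POMDP.
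They use no divergence, mixing or smoothness assumption.

Sections~\ref{sec:prelim} and~\ref{sec:related} give definitions and earlier work, and Section~\ref{sec:alg} describes the algorithms.
Section~\ref{sec:is} states a concentration inequality for importance sampling on trees.
Section~\ref{sec:main} contains the main results, and Section~\ref{sec:ex} applies them to two tiger problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{POMDP formulation.}
A POMDP $P$ of horizon $D\ge2$ starts at $s_0\sim b_0$.
At depth $t=0,\dots,D-1$ the agent chooses $a_t\in A$ from the history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$ and earns $R_t(s_t,a_t)$.
Then $s_{t+1}\sim\T_t(\cdot|s_t,a_t)$, and $o_{t+1}$ is drawn with density $\Z(\cdot|a_t,s_{t+1})$ with respect to a $\sigma$-finite measure $\mu$.
We write $Q^*(a)$ for the optimal expected return with $a_0=a$, and $Q_{\rm MDP}(a)$ for its value when all states become visible after the first action.

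\paragraph{Generative models and sound planners.}
A planner knows the spaces $S,A,O$, as well as $\Z$ and $R$, and has unlimited computation.
It accesses the \emph{dynamics} $(b_0,\T)$ through \emph{calls}.
A call draws a state from $b_0$, or draws $(s',o)$ from the generative model $G(t,s,a)$ at any arguments the planner chooses.

\begin{definition}[Instance complexity]
A planner is \emph{$\epsilon$-sound} if, for all dynamics on the given spaces, the probability that it halts with an output $\hat Q$ satisfying $\max_a|\hat Q(a)-Q^*(a)|>\epsilon$ is at most $0.1$.
The \emph{instance complexity} $n_\epsilon=n_\epsilon(P)$ is the least $n\ge1$ such that some $\epsilon$-sound planner halts on $P$ within $n$ calls with probability at least $0.9$.
\end{definition}

The planner is chosen after $P$.
It may use any heuristic and may have a solution of $P$ built in, provided that it is not misled by other dynamics.

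\paragraph{Probability notation.}
For a fixed action sequence $\ba$, let $\P^{\ba}$ be the open-loop law of the states and observations.
We write $\EQ$ for expectation over the states alone under $\ba$, with the observations held fixed as parameters.
Any policy coincides with the open-loop process on the event that it plays $\ba$.
Hence, for every event $E$ concerning $(s_{0:t},h_t)$,
\begin{equation}\label{eq:dom}
\P^\pi(E)\le\textstyle\sum_{\ba\in A^t}\P^{\ba}(E).
\end{equation}
Logarithms are natural.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$, $|A|$ and $\epsilon$, and may be exponential in $D$.

\section{Additional Related Work}\label{sec:related}

Lim \textit{et al.}\ \cite{lim23} extended the analysis of POWSS to particle belief MDPs, and later work has kept its R\'enyi condition \cite{pariente}.
Other recent guarantees assume uniformly bounded likelihoods \cite{kong,tan}.
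Bayraktar \textit{et al.}\ \cite{bayraktar} obtain sharp worst-case rates for smooth diffusions, including the gain a planner draws from seeing its particles' noise.
Du \textit{et al.}\ \cite{du} bound the number of particles needed in linear systems.

For a single integral, Chatterjee and Diaconis \cite{chatterjee} showed that the logarithm of the importance sampling sample size is governed by the log likelihood ratio; see also \cite{bengtsson} on weight collapse.
In planning, collapse may be harmless, and the policy can seek it out.
Our results identify the value that is computed when it happens.

The proofs draw on several known ideas.
Optimism of sampled problems is classical \cite{mak}, and the hidden lineage in Lemma~\ref{lem:lineup} is familiar from particle MCMC \cite{andrieu}.
Our announcement rule is a form of Fano's metric for decoding tree codes \cite{fano}, and the two halves of Theorem~\ref{thm:law} parallel channel coding and channel resolvability \cite{han}.
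We use the martingale penalties of information relaxation \cite{brown} and an exponential-moment bound on adaptive selection as in \cite{russo}.
Instance optimality goes back to \cite{fagin}.
Comparing an arbitrary algorithm with a sampled subproblem is in the spirit of canonical property testers \cite{gt}, and Appendix~\ref{app:cert} adapts collision testing \cite{gr}.

\section{Algorithms}\label{sec:alg}

POBSS has a particle width $C$, an observation width $M$, and a set $B\subseteq\{0,\dots,D-1\}$ of branching depths with $0\in B$.
Let $m=|B|$.
Put $c_t=C$ for $t\in B$ and $c_t=1$ otherwise.
A particle belief $\bar b=\{(s_i,w_i)\}$ has weights summing to one.

\medskip\noindent\textbf{Algorithm:} \textsc{Step}$(\bar b,a,t)$
\begin{enumerate}\itemsep0pt
\item For each $(s_i,w_i)$, draw $c_{t+1}$ children $(s',o)$ from $G(t,s_i,a)$, each of weight $w_i/c_{t+1}$.
\item Select one child with probability equal to its weight, and let $o^*$ be its observation.
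\item Multiply the weight of every child $s'$ by $\Z(o^*|a,s')$, normalize, and return the children.
\end{enumerate}

\noindent\textbf{Algorithm:} \textsc{EstimateQ}$(\bar b,a,t)$
\begin{enumerate}\itemsep0pt
\item Let $r=\sum_iw_iR_t(s_i,a)$. If $t=D-1$, return $r$.
\item Draw $\bar b^1,\dots,\bar b^M$ independently from \textsc{Step}$(\bar b,a,t)$.
\item Return $r+\frac1M\sum_j\max_{a'}\textsc{EstimateQ}(\bar b^j,a',t+1)$.
\end{enumerate}

The output $\hat Q(a)$ averages \textsc{EstimateQ}$(\bar b_0,a,0)$ over $M$ independent roots $\bar b_0$, each consisting of $C$ equally weighted draws from $b_0$.
This takes at most $2(|A|M)^DC^m$ calls.

POBSS is sparse sampling \cite{kearns} on the MDP whose transition is \textsc{Step}.
Let $Q_C(a)$ be the optimal action value of this MDP, averaged over $\bar b_0$.
When returns lie in $[0,1]$, Hoeffding's inequality at tolerance $\eta/D$, applied to each of the at most $2(|A|M)^D$ averages, gives
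\begin{equation}\label{eq:kmn}
\P\big(\max_a|\hat Q(a)-Q_C(a)|>\eta\big)\le4(|A|M)^D\exp(-2M\eta^2/D^2).
\end{equation}
Thus $M$ can be chosen independently of $C$ and of the dynamics, and it remains to understand $Q_C$.

We call $B=\{0\}$ the \emph{flat} case.
It is the particle model of POWSS, which replaces the random selection in \textsc{Step} by a weighted sum over all children.
By induction and $\E\max\ge\max\E$, the unmodified POWSS estimate has mean at least the flat $Q_C(a)$.
Our lower bound on $Q_C$ therefore also applies to that mean.
Our upper bounds concern the version above, with its separate width $M$.

\section{Importance Sampling on Trees}\label{sec:is}

Let $x_1,\dots,x_r$ be a random sequence.
Its \emph{$C$-ary sample tree} has an empty root at level $0$.
A node $v$ at level $j<r$ carries a prefix $x^v_{1:j}$ and has $C$ children, which extend the prefix by independent draws from the conditional law of $x_{j+1}$.

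\begin{theorem}[Tree Concentration Bound]\label{thm:conc}
Let $L_j=L_j(x_{1:j})$ be a nonnegative martingale with $L_0=1$.
Let $f(x_{1:r})\in[-1,1]$ vanish unless $L_j\le\kappa^j$ for all $j$, and suppose $\E[L_rf]=0$.
Put $X=C^{-r}\sum_{\text{leaves }v}(L_rf)(x^v_{1:r})$.
If $\rho=\kappa/C\le1/2$ and $0\le\lambda\le1/(8\rho)$, then
\[
\E e^{\lambda X}\le\exp(8\rho\lambda^2).
\]
\end{theorem}

A leaf can have importance weight $\kappa^r$, yet the bound depends only on $\kappa/C$.
The proof is in Appendix~\ref{app:conc}.

\section{Convergence and Optimality}\label{sec:main}

\subsection{Assumptions}
Throughout, we assume only the following:
\begin{enumerate}\itemsep0pt
\item[(i)] $S$ and $O$ are standard Borel spaces, all kernels and functions are measurable, and $2\le|A|<\infty$.
\item[(ii)] $R_t\ge0$ and $\sum_t\sup R_t\le1$. Bounded rewards, discounted or not, can be shifted and scaled to this form.
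\item[(iii)] The observation density $\Z$ exists and can be evaluated.
\end{enumerate}

\subsection{The Revelation Problem}

At depth $t$, cut $s_{0:t}$ into $m_t=|B\cap[0,t]|$ consecutive segments $x_1,\dots,x_{m_t}$, each beginning at a depth in $B$.
For $0\le j\le m_t$ let
\[
\ell_j=\ell_j(x_{1:j},h_t)=\EQ\Big[\prod_{u=1}^t\Z(o_u|a_{u-1},s_u)\,\Big|\,x_{1:j}\Big].
\]
This is the open-loop density of $o_{1:t}$ given the first $j$ segments.
In particular $\int\ell_j\,d\mu^t=1$, and by \eqref{eq:dom}, $0<\ell_j<\infty$ almost surely along the realized trajectory.

\begin{definition}[Revelation value and threshold]
For $\kappa\ge1$, let $k_t$ be the smallest $j\in\{0,\dots,m_t\}$ that maximizes the \emph{score} $\kappa^{-j}\ell_j$.
In the \emph{revelation problem}, the agent receives the announcement $y_t=(k_t,x_{1:k_t})$ before choosing $a_t$.
Let $U_\kappa(a)$ be its optimal return with $a_0=a$.
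The \emph{revelation threshold} $\kappa_\epsilon$ is the least integer $\kappa\ge1$ with $\max_a\,(U_\kappa(a)-Q^*(a))\le\epsilon$.
\end{definition}

Both quantities depend on $B$, and $k_0=0$ always.
In the flat case the trajectory is announced exactly when its importance weight $\ell_1/\ell_0$ exceeds $\kappa$.

Clearly $Q^*\le U_\kappa\le Q_{\rm MDP}$.
Raising $\kappa$ can only lower $k_t$, and the shorter announcement can be computed from the longer one, so $U_\kappa$ is nonincreasing in $\kappa$.
An ordinary agent can imitate a revelation policy until the first nonempty announcement.
By \eqref{eq:dom},
\[
U_\kappa(a)-Q^*(a)\le\sum_{t<D}\sum_{\ba\in A^t}\P^{\ba}\big(\max_j\ell_j/\ell_0>\kappa\big)\longrightarrow0\qquad(\kappa\to\infty).
\]
So $\kappa_\epsilon$ is finite for every POMDP.
It is at most $\lceil d_\infty^{\max}\rceil$ under the condition of \cite{lim20}, and it equals $1$ whenever QMDP is $\epsilon$-accurate.

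\subsection{Main Results}

\begin{theorem}[Revelation Law]\label{thm:law}
For every POMDP, branching set $B$, width $C$, action $a$ and threshold $\kappa\ge1$, we have $Q_C(a)\ge Q^*(a)$ and
\[
-\,2mD\,\frac{C}{\kappa}\;\le\;Q_C(a)-U_\kappa(a)\;\le\;6mD\sqrt{\frac{\kappa D\log|A|}{C}} .
\]
\end{theorem}

The left inequality is used with $\kappa$ above $C$, and the right one with $\kappa$ below $C$.
Writing $\mathrm{err}(C)=\max_a|Q_C(a)-Q^*(a)|$, they give
\begin{align*}
C\ge36m^2D^3\log|A|\;\kappa_{\epsilon}/\epsilon^2\quad&\Longrightarrow\quad\mathrm{err}(C)\le2\epsilon,\\
\mathrm{err}(C)\le\epsilon\quad&\Longrightarrow\quad C\ge\epsilon\,(\kappa_{2\epsilon}-1)/(2mD).
\end{align*}
In particular, $Q_C\to Q^*$ on every POMDP.

\begin{theorem}[Instance Optimality of POBSS]\label{thm:inst}
Suppose that the transitions of $P$ into depths outside $B$ are deterministic.
This is no restriction when $B=\{0,\dots,D-1\}$.
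\begin{enumerate}\itemsep0pt
\item[(a)] If $C\ge\max\{5n_\epsilon^2,\,D/\epsilon^2\}$, then $\mathrm{err}(C)\le5\epsilon/2$. With the least such $C$ and $M=O(1)$, POBSS uses $O(n_\epsilon^{2m})$ calls and is $3\epsilon$-accurate with probability at least $0.9$.
\item[(b)] $\Omega(\kappa_{3\epsilon}^{1/2})\le n_\epsilon\le O(\kappa_{\epsilon/2}^{m/2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality of the Exponent]\label{thm:tight}
There is an absolute constant $\epsilon_0>0$ with the following property.
For every $D\ge2$, every $\epsilon>0$ and all large $n$, there is a family of two-action POMDPs that differ only in their dynamics and all have $n_\epsilon\le n$.
Any planner that is $\epsilon_0$-accurate with probability $0.9$ on every member needs a budget of $\Omega(n^{2D}/\log n)$ calls.
\end{theorem}

We prove Theorems~\ref{thm:law} and~\ref{thm:inst} in turn.
Theorem~\ref{thm:tight} is proved in Appendix~\ref{app:tight}.

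\subsection{Particle Beliefs as Exact Posteriors}

Let $\omega$ be a random forest with $C$ initial nodes drawn from $b_0$.
Each node at depth $t$ has, for each action, $c_{t+1}$ children drawn independently from $\T_t$.
A hidden \emph{token} starts at a uniformly random initial node, and after action $a$ it moves to a uniformly random $a$-child.
The state under the token is $s_t$, which emits the observation and earns the reward.
A policy is \emph{admissible} if $a_t$ depends only on $h_t$ and on the nodes of depth at most $t$ that belong to the actions already played.

\begin{lemma}[Hidden Lineage]\label{lem:lineup}
$Q_C(a)$ is the largest return of an admissible policy with $a_0=a$.
Under such a policy, given everything the agent has seen and the token's path through depth $t$, the pair $(s_{t+1},o_{t+1})$ has the law of $G(t,s_t,a_t)$.
In particular, $Q_C(a)\ge Q^*(a)$.
\end{lemma}

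\begin{proof}
By Bayes' rule, the posterior probability that the token is at a visible node of depth $t$ is proportional to the product of the likelihoods along that node's lineage.
These are the weights maintained by \textsc{Step}, and the child selected in \textsc{Step} is the token's next position.
So the weighted nodes form a controlled Markov chain with the transitions and expected rewards that define $Q_C$.
The second claim holds because the token's children are unseen when $a_t$ is chosen.
The third follows by using an optimal policy of $P$ and ignoring $\omega$.
\end{proof}

For fixed $t$ and fixed actions, grouping states into segments turns the lineages into a $C$-ary sample tree for $x_1,\dots,x_{m_t}$.
A node $v$ at level $j$ of this tree has score $\kappa^{-j}\ell_j(x^v_{1:j},h_t)$, which an admissible policy can compute.

\subsection{The Particles Reveal at Least the Announcement}

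\begin{lemma}[Decoding]\label{lem:decode}
$Q_C(a)\ge U_\kappa(a)-2mDC/\kappa$.
\end{lemma}

\begin{proof}
We may assume $C\le\kappa/2$, since the bound is otherwise trivial.
Run an optimal revelation policy $\sigma$ in the token process, with announcements computed from the token's path.
It earns $U_\kappa(a)$ and never looks at the other nodes.

Fix $t$, and condition on the token's path and on $h_t$.
Let $v$ be a node at level $j$ off the path, whose last ancestor on the path is at level $i<j$.
The segments $x^v_{i+1:j}$ still have their open-loop law given $x_{1:i}$.
Hence $\ell_j(x^v_{1:j},h_t)$ has conditional mean $\ell_i(x_{1:i},h_t)$.
By Markov's inequality, $v$ scores at least as high as that ancestor with probability at most $\kappa^{-(j-i)}$.
There are at most $C^{j-i}$ such nodes for each pair $(i,j)$.
So the probability that any node off the path does this is at most
\[
\sum_{i<m_t}\sum_{j>i}(C/\kappa)^{j-i}\le2mC/\kappa .
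\]
Outside this event, every node of maximal score lies on the token's path, and the one of smallest level is $y_t$.

Now consider the admissible policy that finds a node of maximal score and smallest level at each depth, and passes it to $\sigma$ as the announcement.
On the same randomness it agrees with $\sigma$ at all depths, except with probability $2mDC/\kappa$.
Returns lie in $[0,1]$, so Lemma~\ref{lem:lineup} gives the claim.
\end{proof}

\subsection{The Particles Reveal Little More}

The converse must hold for policies that inspect the particles and steer toward their errors.
We use the value function of the revelation problem as a martingale penalty, and split the penalty according to the announced level.
On each piece, the announcement rule supplies exactly the truncation that Theorem~\ref{thm:conc} needs.

\begin{lemma}[Covering]\label{lem:cover}
$Q_C(a)\le U_\kappa(a)+6mD\sqrt{\kappa D\log|A|/C}$.
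\end{lemma}

\begin{proof}
Put $\rho=\kappa/C$ and $H=D\log|A|>1$.
We may assume $8\rho H\le1$, since the bound is otherwise trivial.

\emph{The penalty.}
Let $g_t=(h_t,y_0,\dots,y_t)$, which is a function of $(s_{0:t},h_t)$.
Starting from $W_D=0$, define
\begin{align*}
\psi_t(s_{0:t},h_t,a_t)&=R_t(s_t,a_t)+\E[W_{t+1}(g_{t+1})\mid s_{0:t},h_t,a_t],\\
q_t(g_t,a_t)&=\E^{\ba}[\psi_t\mid g_t],\qquad W_t(g_t)=\max_{a'}q_t(g_t,a'),
\end{align*}
where $\ba=a_{0:t}$ and we take versions with values in $[0,\sum_{u\ge t}\sup R_u]$.
The posterior of $s_{0:t}$ given $g_t$ does not depend on the revelation policy.
These are therefore the Bellman equations of the revelation problem, and $q_0(g_0,a)=U_\kappa(a)$.

Let $\phi_t=\psi_t-q_t\in[-1,1]$, and fix a deterministic optimal admissible policy with $a_0=a$.
By Lemma~\ref{lem:lineup}, $\E R_t=\E[\phi_t+q_t-W_{t+1}]$ along the token's path.
Summing over $t$ and using $q_{t+1}\le W_{t+1}$ gives
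\begin{equation}\label{eq:pen}
Q_C(a)\le U_\kappa(a)+\sum_{t<D}\sum_{k=0}^{m_t}\E f_{t,k},\qquad f_{t,k}=\phi_t\one\{k_t=k\}.
\end{equation}

\emph{Centering and truncation.}
We have $\E^{\ba}[\phi_t|g_t]=0$.
The variable $g_t$ determines the event $\{k_t=k\}$, and on that event it determines $(x_{1:k},h_t)$.
So $\E^{\ba}[\chi f_{t,k}]=0$ for every bounded function $\chi(x_{1:k},h_t)$.
Equivalently,
\begin{equation}\label{eq:center}
\EQ[\ell_{m_t}f_{t,k}\mid x_{1:k}]=0\quad\text{for almost every }(x_{1:k},o_{1:t}).
\end{equation}
For $k=m_t$ this says that $f_{t,k}=0$ almost surely under $\P^{\ba}$.
By \eqref{eq:dom}, those terms of \eqref{eq:pen} vanish.
For $k<m_t$, the definition of $k_t$ shows that
\begin{equation}\label{eq:trunc}
f_{t,k}\ne0\quad\Longrightarrow\quad\ell_{k+j}\le\kappa^j\ell_k\ \text{ for }0\le j\le m_t-k.
\end{equation}

Fix $t$ and $k<m_t$.
For an action sequence $\ba=a_{0:t}$, observations $\bo=o_{1:t}$, and a level-$k$ node $u$ in the sample tree of $\ba$, put
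\[
X(\ba,\bo,u)=C^{-(m_t-k)}\sum_{\text{leaves $v$ below }u}\frac{\ell_{m_t}(v)}{\ell_k(u)}\,f_{t,k}(v).
\]
Set $X=0$ if $\ell_k(u)\in\{0,\infty\}$.
Nothing is lost by this: the first case contributes zero by \eqref{eq:trunc}, and the second occurs on a $\mu^t$-null set.
By \eqref{eq:center} and \eqref{eq:trunc}, Theorem~\ref{thm:conc} applies below $u$ with $L_j=\ell_{k+j}/\ell_k$.
For $\lambda=\sqrt{H/(8\rho)}\le1/(8\rho)$, it gives
\begin{equation}\label{eq:mgf}
\E[e^{\lambda X(\ba,\bo,u)}\mid x^u_{1:k}]\le e^{8\rho\lambda^2}\quad\text{for almost every }(x^u_{1:k},\bo).
\end{equation}

\emph{Removing the policy.}
Given $\omega$, the policy is a fixed map from histories to actions, defined arbitrarily on impossible histories.
Let $\pi_\omega(\ba,\bo)\in\{0,1\}$ indicate that it plays $\ba$ on seeing $\bo$.
Then
\[
\E[f_{t,k}\mid\omega]=\int X\,d\nu_\omega,\qquad
\nu_\omega(\ba,d\bo,u)=\pi_\omega(\ba,\bo)\,C^{-k}\ell_k(u)\,\mu^t(d\bo).
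\]
The measure $\nu_\omega$ has total mass one.
Indeed, it is the law of $(\ba,\bo,u)$ under this map when the token follows $\omega$ for $k$ segments and then continues with fresh transitions.
Applying Jensen's inequality twice, then $\pi_\omega\le1$, and finally \eqref{eq:mgf} with $\int\ell_k\,d\mu^t=1$, we obtain
\[
\E f_{t,k}\le\frac1\lambda\log\E\sum_{\ba,u}C^{-k}\!\int\ell_k(u)e^{\lambda X}d\mu^t
\le\frac{H+8\rho\lambda^2}{\lambda}=2\sqrt{8\rho H}\le6\sqrt{\rho H}.
\]
There are at most $mD$ such terms in \eqref{eq:pen}.
\end{proof}

Lemmas~\ref{lem:lineup}, \ref{lem:decode} and~\ref{lem:cover} together prove Theorem~\ref{thm:law}.

\subsection{From Particles to All Planners}

Define a random POMDP $\hat P$ one depth at a time.
Its initial belief is the empirical law of $C$ draws from $b_0$.
For each state $s$ reachable in $\hat P$ at depth $t$ and each action $a$, let $\hat\T_t(\cdot|s,a)$ be the empirical law of $C$ fresh draws from $\T_t(\cdot|s,a)$.
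Everything else is as in $P$.

\begin{lemma}[Empirical Dynamics]\label{lem:emp}
Under the hypothesis of Theorem~\ref{thm:inst}:
\begin{enumerate}\itemsep0pt
\item[(a)] $\E Q^*_{\hat P}(a)\ge Q_C(a)$.
\item[(b)] $\mathrm{Var}\,Q^*_{\hat P}(a)\le D/(4C)$.
\item[(c)] For any planner stopped after $n$ calls, the law of its run on $P$ and the law of its run on the random $\hat P$ are within $n^2/(2C)$ in total variation.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:emp}.

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
Take a sound planner that attains $n=n_\epsilon$, and let $C$ be as in (a).
On $P$, with probability at least $0.8$, it halts within $n$ calls with an output within $\epsilon$ of $Q^*_P$.
By Lemma~\ref{lem:emp}(c), the same event has probability at least $0.7$ when it runs on $\hat P$.
The planner is also sound for every realization of $\hat P$.
Hence $|Q^*_{\hat P}(a)-Q^*_P(a)|\le2\epsilon$ with probability at least $0.6$.
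A mean lies within one standard deviation of any median, so Lemma~\ref{lem:emp}(a,b) gives
\[
Q^*_P(a)\le Q_C(a)\le\E Q^*_{\hat P}(a)\le Q^*_P(a)+2\epsilon+\sqrt{D/(4C)}\le Q^*_P(a)+5\epsilon/2 .
\]
Together with \eqref{eq:kmn} at $\eta=\epsilon/2$, this proves (a).

Next take the least such $C$ and $\kappa=\lceil4mDC/\epsilon\rceil$.
Lemma~\ref{lem:decode} gives $U_\kappa\le Q_C+\epsilon/2\le Q^*+3\epsilon$.
Thus $\kappa_{3\epsilon}\le\kappa=O(n_\epsilon^2)$, which is the lower bound in (b).
Appendix~\ref{app:cert} constructs a planner that attains the upper bound.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Tiger Problems with a Distracting Sensor}

Let $D=2$ and $A=\{0,1\}$, and let the first action have no effect.
The state $s_1=(u,\theta)$ consists of a background $u\sim N(0,I_d)$ and an independent fair bit $\theta$, which marks the safe door.
The agent observes $o_1=u+\xi$ with $\xi\sim N(0,I_d)$, and earns $1$ if $a_1=\theta$.
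Thus $Q^*=1/2$ and $Q_{\rm MDP}=1$.

In the \emph{early} problem, $s_0=s_1$.
In the \emph{late} problem, $s_0=u$ and the transition draws $\theta$.
The two problems have the same importance weights, and hence the same R\'enyi divergences of every order.

\subsection{Results}

The log weight $\imath=\frac d2\log2-\frac12\|\xi\|^2+\frac14\|u+\xi\|^2$ is a sum of $d$ independent identically distributed terms with mean $\frac12\log2$ and variance $\frac12$.
It is independent of $\theta$.
In the flat case, both problems therefore have $U_\kappa=\frac12+\frac12\P(\imath>\log\kappa)$.
Theorem~\ref{thm:law} with $\kappa=Cd^{\pm1}$ and the central limit theorem give the whole transition curve as $d\to\infty$:
\[
\log C=\tfrac d2\log2+z\sqrt{d/2}+o(\sqrt d)\quad\Longrightarrow\quad Q_C\to1-\tfrac12\Phi(z),
\]
where $\Phi$ is the standard normal distribution function.

The early problem has a deterministic transition, so Theorem~\ref{thm:inst} applies with $m=1$.
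For fixed $\epsilon<1/6$ it gives $n_\epsilon=2^{d/4\pm O(\sqrt d)}$.
Every sound planner needs exponentially many calls on this particular Gaussian problem.

For the late problem take $B=\{0,1\}$.
Then $\ell_2=\ell_1$, so $\theta$ is never announced and $\kappa_\epsilon=1$.
POBSS is accurate at a cost independent of $d$, while POWSS still needs $2^{d/2-O(\sqrt d)}$ particles.
So R\'enyi divergences do not determine difficulty, and branching cannot be dropped from Theorem~\ref{thm:inst}.

\section{Conclusion}

Likelihood-weighted tree search solves a relaxed problem, in which sufficiently strong evidence about a sampled state reveals all of it.
A POMDP is hard to evaluate by simulation exactly when such revelations remain valuable at high thresholds.
At fixed horizon this criterion applies to every sound planner, and branching sparse sampling meets it with essentially the smallest possible overhead.

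Several questions remain.
Like POWSS, POBSS is exponential in the horizon and is meant for analysis.
It gives an upper confidence bound on $Q^*$ at every width, but does not detect by itself that the width is sufficient.
Our lower bounds concern $Q$-values and black-box dynamics.
Choosing an action without evaluating it, or using trusted structure in the dynamics, can be cheaper.
Finally, it would be useful to find the corresponding law for particle filters with resampling.

\appendix

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

For a node $v$ at level $j$, let $X_v$ be the part of $X$ contributed by the leaves below $v$.
Write $\E_v$ for expectation given the prefix at $v$, and put
\[
e_v=\E_vX_v,\qquad w_v=C^{-j}L_j(x^v_{1:j}),\qquad\tilde w_v=w_v\one\{w_v\le\rho^j\}.
\]
If $w_v>\rho^j$, then $f$ vanishes below $v$ and $X_v=0$.
With the martingale property, this gives $|e_v|\le\tilde w_v$.
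Let $\alpha_j=4\sum_{i=j+1}^r\rho^i\le8\rho$, so that $\lambda\alpha_j\le1$.
We show by induction from the leaves that
\[
\E_ve^{\lambda X_v}\le e^{Y_v},\qquad Y_v=\lambda e_v+\lambda^2\alpha_j\tilde w_v .
\]
This is an equality at a leaf, and also when $w_v>\rho^j$.
Otherwise $\tilde w_v=w_v$.
For a child $v'$ of $v$,
\[
|Y_{v'}|\le2\lambda\tilde w_{v'}\le2\lambda\rho^{j+1}\le1,\qquad C\,\E_ve_{v'}=e_v,\qquad C\,\E_v\tilde w_{v'}\le w_v .
\]
The $C$ subtrees are conditionally independent, and $e^y\le1+y+y^2$ for $|y|\le1$.
Therefore
\[
\log\E_ve^{\lambda X_v}\le C\log\E_ve^{Y_{v'}}\le C\,\E_v[Y_{v'}+Y_{v'}^2]
\le\lambda e_v+\lambda^2(\alpha_{j+1}+4\rho^{j+1})w_v=Y_v .
\]
At the root, $e_v=0$ and $\tilde w_v=1$. \qed

\section{Proof of Lemma~\ref{lem:emp}}\label{app:emp}

\paragraph{Mean.}
Let $\nu$ be a finitely supported nonnegative measure on $S$.
Start the construction of $\hat P$ at depth $t$ from any finite set containing the support of $\nu$.
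Let $F_t(\nu)$ be the expected optimal value from $\nu$, scaled by its mass.
This does not depend on the chosen set.
As an average of suprema of linear functions, $F_t$ is convex and positively homogeneous.
The same is then true of
\[
\Psi_a(\nu')=\int F_{t+1}\big(\Z(o|a,\cdot)\,\nu'\big)\,\mu(do).
\]
Draws at later depths are fresh, so the expected optimal action value from $\nu$ is
\[
F_t(\nu,a)=\nu R_t(\cdot,a)+\E\,\Psi_a(\nu\hat\T_t^a),
\]
where $\hat\T_t^a=\hat\T_t(\cdot|\cdot,a)$.
Also $F_t(\nu)\ge\max_aF_t(\nu,a)$.

We claim that the optimal action value of a particle belief $\bar b$ is at most $F_t(\nu,a)$, where $\nu=\sum_iw_i\delta_{s_i}$.
This is an equality at depth $D-1$.
At an earlier depth, let $\eta_i$ be the empirical law of the children of particle $i$.
By induction, the action value of $\bar b$ is at most $\nu R_t(\cdot,a)+\E\,\Psi_a(\sum_iw_i\eta_i)$.
For each $s$ in the support of $\nu$, choose one particle $I_s$ located at $s$, with probability proportional to its weight.
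Then $\sum_s\nu(s)\eta_{I_s}$ has the law of $\nu\hat\T_t^a$.
This remains true when $t+1\notin B$, because that transition is deterministic.
Its conditional mean given the children is $\sum_iw_i\eta_i$, so Jensen's inequality proves the claim.
Averaging over $\bar b_0$ gives (a).

\paragraph{Variance.}
Expose the draws one depth at a time.
Given the earlier depths, those at the next depth form $C$ independent columns, where column $i$ contains the $i$th draw of each empirical law.
Replacing one column moves each of these laws by at most $1/C$ in total variation.
Couple the later depths by continuing the construction from the union of the two supports.
The value of every policy then changes by at most $1/C$, and hence so does the conditional mean of $Q^*_{\hat P}(a)$.
A function of $C$ independent variables with differences at most $1/C$ has variance at most $1/(4C)$ \cite[Corollary~3.2]{blm}.
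Summing over the $D$ martingale increments gives (b).

\paragraph{Indistinguishability.}
Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,C\}$.
If the $j$th call on $\hat P$ addresses an empirical law, answer it with the $i_j$th draw of that law.
The indices are distinct except with probability at most $n^2/(2C)$.
Condition on distinct indices.

Regard all draws as entries of a table indexed by $(t,s,a,i)$, with one extra row for $b_0$.
An entry is sampled when it is first read.
The construction of $\hat P$ reads finitely many entries.
The planner's $j$th call then reads column $i_j$ of the row it addresses.
This also describes calls at unreachable states, since those entries are still fresh.

Each of the two readers chooses its next entry from its own past reads only.
Exchanging consecutive reads by different readers therefore preserves the joint law, whether or not they address the same entry.
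So we may let the planner read first.
It then receives a fresh sample at every call, exactly as on $P$.
This gives (c). \qed

\section{Proof of Theorem~\ref{thm:inst} (Continued)}\label{app:cert}

Let $\kappa=\kappa_{\epsilon/2}$ and $K=\kappa^m$.
We build a sound planner that halts on $P$ after $O(\sqrt K)$ calls.
It has $P$ built in and tests the actual dynamics $P'$.
If all tests pass it outputs $Q^*_P$, and otherwise it never halts.
Primes on $\E$ and $\P$ refer to $P'$.

\paragraph{Excluding a smaller value.}
For each $a$, simulate the optimal policy of $P$ that begins with $a$.
Pass if its average return is at least $Q_P^*(a)-\epsilon/2$.
With $O(1)$ calls, all these tests pass with probability at least $0.95$ if $P'=P$.
They all pass with probability at most $0.1$ if $Q^*_{P'}(a)<Q^*_P(a)-\epsilon$ for some $a$.

\paragraph{A condition that excludes a larger value.}
Let $\ell_j,k_t,g_t,q_t,W_t$ be the functions defined from $P$, and put
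\[
\delta_t=R_t(s_t,a_t)+\int W_{t+1}(g_{t+1})\,\Z(o_{t+1}|a_t,s_{t+1})\,\mu(do_{t+1})-q_t(g_t,a_t)\in[-1,1].
\]
The integral is zero when $t=D-1$.
By the telescoping in \eqref{eq:pen}, any policy with $a_0=a$ earns at most $U_\kappa(a)+\sum_t\E'\delta_t$ in $P'$.

Fix a triple $(t,k,\ba)$ with $0\le k\le m_t$ and $\ba\in A^{t+1}$, and fix a prefix $x_{1:k}$.
Each continuation $z$ of the state path through $s_{t+1}$ defines a function of $o_{1:t}$,
\[
f_z=(\ell_{m_t}/\ell_k)\,\delta_t\,\one\{k_t=k\},
\]
taken to be zero where $\ell_k\in\{0,\infty\}$.
We view it in the Hilbert space $L^2(\ell_k\,d\mu^t)$.
Since $|f_z|\le K$ and $\int|f_z|\ell_k\,d\mu^t\le1$, we have $\|f_z\|^2\le K$.
With $z$ drawn open-loop from $P'$, define
\[
\zeta=\E'[f_z\mid x_{1:k}],\qquad\beta=\big\|\,\E'[\,|f_z|\mid x_{1:k}]\,\big\| .
\]
If $P'=P$, then $\beta\le1$, and $\zeta=0$ for almost every prefix by \eqref{eq:center}.

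For any $P'$, the probability that a policy plays $\ba$ is a function of the observations with values in $[0,1]$.
Hence
\[
\E'[\delta_t\one\{k_t=k\}]\le\sum_{\ba}\E'\!\int|\zeta|\,\ell_k\,d\mu^t\le\sum_{\ba}\E'\min\{1,\|\zeta\|\},
\]
where the expectations on the right are over open-loop prefixes.
Let $N=O(1)$ be the number of triples, and let $\eta=\epsilon/(4N)$.
If $\P'(\|\zeta\|>\eta)\le\eta$ for every triple, then
\[
Q^*_{P'}(a)\le U_\kappa(a)+2N\eta\le Q^*_P(a)+\epsilon .
\]

\paragraph{Testing the condition.}
At a given prefix, draw two independent batches of $n=\lceil\Lambda\sqrt K\rceil$ continuations.
Let $S_1$ be the inner product of the two batch averages of $f_z$, and let $S_2$ be the same statistic for $|f_z|$.
Their means are $\|\zeta\|^2$ and $\beta^2$.

For a random vector with mean $e$ and covariance operator $\Sigma$, such a statistic has variance
$2\langle e,\Sigma e\rangle/n+\|\Sigma\|_{\rm HS}^2/n^2$.
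In both cases $\|e\|\le\beta$.
For independent $z,z'$ we also have
\[
\|\Sigma\|_{\rm HS}^2\le\E'\langle|f_z|,|f_{z'}|\rangle^2\le K\,\E'\langle|f_z|,|f_{z'}|\rangle=K\beta^2 .
\]
Both variances are therefore at most $2\beta^3/\Lambda+\beta^2/\Lambda^2$.

Accept the prefix if $S_2\le2$ and $S_1\le\eta^2/2$.
By Chebyshev's inequality, each of the following holds except with probability $O(1/\Lambda)$:
the test accepts when $\beta\le1$ and $\zeta=0$;
it rejects when $\beta\ge2$;
and it rejects when $\beta<2$ and $\|\zeta\|>\eta$.

Apply the test to $\lceil3/\eta\rceil$ independent prefixes for every triple.
Choose $\Lambda=O(1)$ so that the error probabilities sum to at most $0.05$.
If $P'=P$, all tests of both kinds pass with probability at least $0.9$.
If the condition fails, a prefix with $\|\zeta\|>\eta$ is drawn and rejected with probability at least $1-e^{-3}-0.05>0.9$.
The planner is thus $\epsilon$-sound and uses $O(\sqrt K)$ calls. \qed

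\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

We use two results of Valiant and Valiant.
\begin{enumerate}\itemsep0pt
\item[(V1)] For fixed $\eta>0$ and fixed error probability, a constant times $\sqrt J$ samples distinguish a known distribution on at most $J$ points from every distribution at total variation distance more than $\eta$ from it \cite{vvid}.
\item[(V2)] There are absolute constants $\epsilon_1,c_1>0$ such that, for large $K$, estimating the total variation distance between two unknown distributions on $K$ points to within $\epsilon_1$, with probability $0.8$, needs at least $c_1K/\log K$ samples \cite{vv}.
\end{enumerate}

\paragraph{The family.}
Write $[J]=\{1,\dots,J\}$.
Let $\epsilon_0=\epsilon_1/4$ and $K=\lfloor\epsilon_0^2J^D/200\rfloor$.
A member $P_\tau$ is specified by a table $\tau:[J]^D\to[K]\times\{0,1\}$.
For $t\le D-2$ the state is a word in $[J]^{t+1}$, which grows by one uniformly random letter at each depth.
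The last transition draws a final letter and moves to the pair $(o,\theta)=\tau(\text{word})$.
A state queried at the wrong depth stays where it is.
Words emit a blank observation, and $(o,\theta)$ emits $o$.
The only reward is $\one\{a_{D-1}=\theta\}$.
If $\hat p$ is the empirical law of the table entries, then
\[
Q^*(a)=\textstyle\sum_o\max_\theta\hat p(o,\theta).
\]

\paragraph{Each member is easy.}
In $P_\tau$, the initial law and every transition law have at most $J$ points.
For any dynamics $P'$ and any policy, coupling one step at a time bounds the difference between the two returns by
\[
\mathrm{TV}(b_0,b_0')+\sum_{t\le D-2}\ \sum_{\ba\in A^{t+1}}\E'\,\mathrm{TV}\big(\T_t(\cdot|s_t,a_t),\T'_t(\cdot|s_t,a_t)\big),
\]
where $s_t$ is drawn open-loop under $\ba$ in $P'$, using \eqref{eq:dom}.
There are fewer than $2^D$ terms.
Put $\eta=\epsilon/2^{D+1}$.
If the sum exceeds $\epsilon$, then in some term the distance exceeds $\eta$ with probability more than $\eta$.

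A planner designed for $P_\tau$ applies (V1) to $b_0$, and to the transition at each of $\lceil3/\eta\rceil$ sampled states for every other term.
The error probabilities of these tests are chosen to sum to at most $0.05$.
It outputs the values of $P_\tau$ if all tests pass, and otherwise never halts.
As in Appendix~\ref{app:cert}, it is $\epsilon$-sound and halts on $P_\tau$ with probability at least $0.9$.
Thus $n_\epsilon(P_\tau)=O(\sqrt J)$ uniformly in $\tau$, and we can choose $J=\Omega(n^2)$ with $n_\epsilon(P_\tau)\le n$.

\paragraph{The family is hard.}
Suppose a planner with a budget of $N$ calls is $\epsilon_0$-accurate with probability $0.9$ on every $P_\tau$.
Given unknown distributions $p_0,p_1$ on $[K]$, fill the table independently from $p(o,\theta)=p_\theta(o)/2$.
Sampling each entry only when it is first read, we can simulate the planner with at most $N$ samples from each distribution.

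By the Cauchy--Schwarz inequality, $\E\|\hat p-p\|_1\le\sqrt{2K/J^D}\le\epsilon_0/10$.
So with probability at least $0.9$, the value $Q^*(a)$ is within $\epsilon_0$ of
\[
\textstyle\sum_o\max_\theta p(o,\theta)=\big(1+\mathrm{TV}(p_0,p_1)\big)/2 .
\]
Hence $2\hat Q(a)-1$ estimates $\mathrm{TV}(p_0,p_1)$ to within $4\epsilon_0=\epsilon_1$ with probability at least $0.8$.
By (V2), $N=\Omega(K/\log K)=\Omega(n^{2D}/\log n)$. \qed

\end{document}
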